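\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\zld}{\zeta^{LD}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Proof that Frank-Wolfe Progressive Hedging Computes the Lagrangian Dual Bound of a Stochastic Mixed-Integer Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the bounds produced by the Frank-Wolfe progressive hedging algorithm (FW-PH) of Boland et al.\ converge to the Lagrangian dual value of a stochastic mixed-integer program. The original proof has two cases, according to the number of inner iterations, and each invokes the convergence theorem for progressive hedging. The proof given here has one case, and the only theorem it invokes is linear programming duality. It also yields a stronger statement: one inner iteration suffices even when the initial inner approximations have no first-stage point in common.
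\end{abstract}

\section{Introduction}\label{SecIntro}

A two-stage stochastic mixed-integer program (SMIP) with finitely many scenarios consists of one mixed-integer linear program (MILP) per scenario, tied together by the requirement that all of them take the same first-stage decision. Pricing this requirement, instead of enforcing it, separates the scenarios and gives the lower bound on which dual decomposition is built~\cite{CS}. This paper concerns the convergence of an algorithm for computing that bound.

We follow the notation of~\cite{FWPH}. Each scenario $s$ in a finite set $\SC$ has a probability $p_s>0$, a cost $c^\top x_s+q_s^\top y_s$, and a mixed-integer linear feasible set $K_s\subset\reals^{n_x}\times\reals^{n_y}$. As in~\cite{FWPH}, the sets $K_s$ are assumed to be bounded, so that each $\conv(K_s)$ is a polytope. For $x=(x_s)_{s\in\SC}$ and $y=(y_s)_{s\in\SC}$, put
\[
f(x,y):=\sum_{s\in\SC}p_s(c^\top x_s+q_s^\top y_s),\qquad C:=\prod_{s\in\SC}\conv(K_s).
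\]
We equip $(\reals^{n_x})^{\SC}$ with the inner product $\ip{u}{v}:=\sum_s p_su_s^\top v_s$ and its norm $\norm{\cdot}$. The \emph{nonanticipative} vectors, whose components $x_s$ all agree, form a subspace $\N$. The orthogonal projection $P$ onto $\N$ replaces each component by $\sum_sp_sx_s$, and $\N^\perp=\{\omega:\sum_sp_s\omega_s=0\}$.

The SMIP asks for the minimum of $f$ over the points of $\prod_sK_s$ with $x\in\N$. Its Lagrangian dual is
\begin{equation}\label{EqDual}
\zld:=\sup_{\omega\in\N^\perp}\phi(\omega),\qquad
\phi(\omega):=\min\{f(x,y)+\ip{\omega}{x}:(x,y)\in C\}.
\end{equation}
A linear function has the same minimum over $K_s$ as over $\conv(K_s)$, so evaluating $\phi$ takes one MILP per scenario. The corresponding primal problem is the convexification
\begin{equation}\label{EqConv}
\min\{f(x,y):(x,y)\in C,\ x\in\N\}.
\end{equation}
Since $\ip{\omega}{x}=0$ for $\omega\in\N^\perp$ and $x\in\N$, we have weak duality:
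\begin{equation}\label{EqWeak}
\zld\le f(x,y)\quad\text{whenever $(x,y)$ is feasible for~\eqref{EqConv}.}
\end{equation}

The progressive hedging (PH) method of Rockafellar and Wets~\cite{RW} solves~\eqref{EqConv}, but it needs to minimize quadratic functions over the polytopes $\conv(K_s)$, whose inequalities are rarely known. Gade et al.~\cite{Gade} obtained valid bounds by running PH on the sets $K_s$ themselves; these bounds need not approach $\zld$. The FW-PH algorithm of Boland, Christiansen, Dandurand, Eberhard, Linderoth, Luedtke and Oliveira~\cite{FWPH} runs PH on inner approximations $\conv(V_s^k)$ of $\conv(K_s)$, each of which gains at most $t_{max}$ vertices per iteration. Their main result~\cite[Proposition~3]{FWPH} is that the resulting bounds $\phi^k$ tend to $\zld$, provided that~\eqref{EqConv} has an optimal solution and that either $t_{max}\ge2$ or
\begin{equation}\label{EqCommon}
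\bigcap_{s\in\SC}\Proj_x(\conv(V_s^0))\neq\emptyset.
\end{equation}

Their proof starts from the fact that the inner approximations eventually stop growing. For $t_{max}\ge2$, a lemma on simplicial decomposition is used to identify the later iterations with PH on~\eqref{EqConv}, and~\cite[Theorem~5.1]{RW} is applied. For $t_{max}=1$, the same theorem is applied to a restricted problem, which is feasible by~\eqref{EqCommon}, and the optimality conditions at its limit points are then transferred to~\eqref{EqConv}. We know of no other proof; later work that uses FW-PH, such as~\cite{BO,KLM}, refers to~\cite{FWPH} for convergence. The related method of~\cite{ALM} needs no condition like~\eqref{EqCommon}, but it is a different algorithm, in which multiplier updates must pass a serious step test.

We give a single direct argument for all $t_{max}\ge1$, without assuming~\eqref{EqCommon}. It rests on one inequality, obtained by testing the optimality condition of the quadratic subproblem at the vertex that defines $\phi^k$. The inequality is used twice. It first shows that the multipliers grow no faster than $\sqrt{k}$, which forces the restricted problem to be feasible. It then bounds $\zld-\phi^k$ by the PH residuals, and these are seen to vanish by expanding a square.

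Several ingredients are borrowed. The stabilization of the inner approximations, the restricted problem and the validity of the bounds $\phi^k$ come from~\cite{FWPH}. Inequality~\eqref{EqFejer} below is the classical distance estimate for PH and related splitting methods~\cite{LM,RW} (see also~\cite[Appendix~A]{Boyd}), which we derive in full. The $\sqrt{k}$ estimate is the computation familiar from approachability~\cite{Blackwell} and the perceptron~\cite{Novikoff}, and bounding the infeasibility of averaged iterates by the size of the multipliers is standard for dual subgradient methods~\cite{NO}. The complementary fact, that multipliers drift linearly on an infeasible problem, underlies infeasibility detection in splitting methods~\cite{BGSB,RD}. What we add is the observation that the validity of the bounds $\phi^k$ already rules out such a drift.

Section~\ref{SecAlg} recalls the algorithm and records three immediate properties of its iterates. Section~\ref{SecProof} contains the convergence proof, and Section~\ref{SecConc} comments on its scope.

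\section{Progressive Hedging with Frank-Wolfe Steps}\label{SecAlg}

\subsection{The algorithm}

For a penalty $\rho>0$, the augmented Lagrangian of scenario $s$ is
\[
L_s^\rho(x_s,y_s,z_s,\omega_s):=c^\top x_s+q_s^\top y_s+\omega_s^\top(x_s-z_s)+\frac{\rho}{2}\norm{x_s-z_s}_2^2 .
\]
Algorithm~\ref{AlgFWPH} is~\cite[Algorithm~3]{FWPH} run without termination ($k_{max}=\infty$ and $\epsilon=0$ there), with its simplicial decomposition subroutine written out. In~\cite{FWPH}, the exit on Line~\ref{LineExit} is governed by a Frank-Wolfe gap. We allow any rule, and ties in the subproblems may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{FW-PH applied to problem~\eqref{EqConv}.}\label{AlgFWPH}
\begin{algorithmic}[1]
\State Input: finite sets $V_s^0\subset\conv(K_s)$, $x^0$, $\omega^0\in\N^\perp$, $\rho>0$, $\alpha\in\reals$, $t_{max}\ge1$
\State $z^0\gets Px^0$, \quad $\omega^1\gets\omega^0+\rho(x^0-z^0)$
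\For{$k=1,2,\dots$}
  \For{$s\in\SC$}
    \State $x_s\gets(1-\alpha)z_s^{k-1}+\alpha x_s^{k-1}$, \quad $V_s\gets V_s^{k-1}$
    \For{$t=1,\dots,t_{max}$}
      \State $\widehat\omega_s\gets\omega_s^k+\rho(x_s-z_s^{k-1})$
      \State find a vertex $(\widehat x_s,\widehat y_s)$ of $\conv(K_s)$ minimizing $(c+\widehat\omega_s)^\top\widehat x_s+q_s^\top\widehat y_s$ \label{LineMILP}
      \State \textbf{if} $t=1$ \textbf{then} $\phi_s^k\gets(c+\widehat\omega_s)^\top\widehat x_s+q_s^\top\widehat y_s$
      \State $V_s\gets V_s\cup\{(\widehat x_s,\widehat y_s)\}$ \label{LineAdd}
      \State $(x_s,y_s)\in\argmin\{L_s^\rho(u,v,z_s^{k-1},\omega_s^k):(u,v)\in\conv(V_s)\}$ \label{LineQP}
      \State optionally leave the loop over $t$ \label{LineExit}
    \EndFor
    \State $(x_s^k,y_s^k,V_s^k)\gets(x_s,y_s,V_s)$
  \EndFor
  \State $\phi^k\gets\sum_sp_s\phi_s^k$, \quad $z^k\gets Px^k$, \quad $\omega^{k+1}\gets\omega^k+\rho(x^k-z^k)$
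\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Three properties of the iterates}

For $k\ge1$, write
\[
D^k:=\prod_{s\in\SC}\conv(V_s^k),\qquad f^k:=f(x^k,y^k),\qquad r^k:=x^k-z^{k-1}.
\]
The updates keep $z^k\in\N$ and $\omega^k\in\N^\perp$, and $x^k-z^k=(I-P)x^k=(I-P)r^k$.

First, Line~\ref{LineAdd} only adds vertices, of which there are finitely many. So the sets $D^k$ increase to a polytope $D\subseteq C$, and $D^k=D$ for all large $k$. In particular, $x^k$, $y^k$, $f^k$ and $r^k$ are bounded.

Second, the multiplier used at $t=1$ is $\widetilde\omega^k:=\omega^k+\alpha\rho(x^{k-1}-z^{k-1})\in\N^\perp$. The vertices found at $t=1$ therefore form a point $(\widehat x^k,\widehat y^k)\in D^k$ with
\begin{equation}\label{EqBound}
\phi^k=f(\widehat x^k,\widehat y^k)+\ip{\widetilde\omega^k}{\widehat x^k}=\phi(\widetilde\omega^k)\le\zld .
\end{equation}

Third, by the last execution of Line~\ref{LineQP} in each scenario, $(x^k,y^k)$ minimizes $f(x,y)+\ip{\omega^k}{x}+\frac\rho2\norm{x-z^{k-1}}^2$ over the convex set $D^k$. The first-order condition is
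\begin{equation}\label{EqOpt}
f(x,y)\ge f^k+\ip{\omega^k+\rho r^k}{x^k-x}\qquad\text{for all }(x,y)\in D^k .
\end{equation}

Nothing else about the inner loop will be used.

\section{Convergence of the FW-PH method}\label{SecProof}

Throughout this section problem~\eqref{EqConv} is assumed feasible, so that $\zld$ is finite by~\eqref{EqWeak}. We begin with the inequality announced in the introduction.

\begin{lemma}\label{LemKey}
There is a constant $M$ such that, for all $k\ge2$,
\[
\zld\ \ge\ \phi^k\ \ge\ f^k+\ip{\omega^k}{x^k}-M\bigl(\norm{r^k}+\norm{r^{k-1}}\bigr).
\]
\end{lemma}

\begin{proof}
Bounding $f(\widehat x^k,\widehat y^k)$ in~\eqref{EqBound} from below by~\eqref{EqOpt} gives
\[
\zld\ge\phi^k\ge f^k+\ip{\omega^k}{x^k}+\rho\ip{r^k}{x^k-\widehat x^k}+\alpha\rho\ip{(I-P)r^{k-1}}{\widehat x^k}.
\]
Take $M:=(2+|\alpha|)\,\rho\,\max\{\norm{x}:(x,y)\in D\}$.
\end{proof}

Its first use is to show that the algorithm always acquires the common point that~\eqref{EqCommon} would supply in advance.

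\begin{lemma}\label{LemFeas}
The polytope $D$ contains a point $(x,y)$ with $x\in\N$.
\end{lemma}

\begin{proof}
Since $f^k$ and $r^k$ are bounded, Lemma~\ref{LemKey} shows that $\ip{\omega^k}{x^k}$ is bounded above. As $\omega^{k+1}=(I-P)(\omega^k+\rho x^k)$, there is thus a constant $B$ with
\[
\norm{\omega^{k+1}}^2\le\norm{\omega^k}^2+2\rho\ip{\omega^k}{x^k}+\rho^2\norm{x^k}^2\le\norm{\omega^k}^2+B
\]
for all $k\ge1$. Hence $\norm{\omega^k}=O(\sqrt k)$, and
\[
(I-P)\,\frac1k\sum_{j=1}^kx^j=\frac{\omega^{k+1}-\omega^1}{\rho k}\longrightarrow0 .
\]
The averages $\frac1k\sum_{j=1}^k(x^j,y^j)$ lie in the compact convex set $D$, and any of their limit points is as required.
\end{proof}

Its second use gives the main result, which contains both cases of~\cite[Proposition~3]{FWPH}.

\begin{proposition}\label{PropMain}
Suppose that problem~\eqref{EqConv} is feasible. For every $\rho>0$, $\alpha\in\reals$ and $t_{max}\ge1$, and whether or not~\eqref{EqCommon} holds, Algorithm~\ref{AlgFWPH} satisfies
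\[
\lim_{k\to\infty}\phi^k=\zld .
\]
Moreover, $\sum_k(\zld-\phi^k)^2<\infty$.
\end{proposition}

\begin{proof}
By Lemma~\ref{LemFeas}, the linear program $\min\{f(x,y):(x,y)\in D,\ x\in\N\}$ has an optimal solution $(x^*,y^*)$. Linear programming duality provides a multiplier $\omega^*\in\N^\perp$ for the constraint $x\in\N$, so that
\begin{equation}\label{EqSaddle}
f(x,y)+\ip{\omega^*}{x}\ge f(x^*,y^*)\ge\zld\qquad\text{for all }(x,y)\in D,
\end{equation}
where the second inequality is~\eqref{EqWeak}. Define
\[
a^k:=(\omega^k-\omega^*)/\rho\in\N^\perp,\qquad b^k:=z^{k-1}-x^*\in\N,\qquad e^k:=a^k+b^k,
\]
and note that $e^{k+1}-e^k=(x^k-z^k)+(z^k-z^{k-1})=r^k$.

Let $k$ be so large that $D^k=D$. By~\eqref{EqOpt} at $(x^*,y^*)$, by~\eqref{EqSaddle} at $(x^k,y^k)$, and because $\ip{\omega^*}{x^*}=0$,
\[
\ip{\omega^k+\rho r^k}{x^k-x^*}\le f(x^*,y^*)-f^k\le\ip{\omega^*}{x^k-x^*}.
\]
Thus $\ip{a^k+r^k}{b^k+r^k}\le0$. Since $a^k\perp b^k$, this reads $\ip{e^k}{r^k}\le-\norm{r^k}^2$, and so
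\begin{equation}\label{EqFejer}
\norm{e^{k+1}}^2=\norm{e^k+r^k}^2\le\norm{e^k}^2-\norm{r^k}^2 .
\end{equation}
Therefore $\sum_k\norm{r^k}^2<\infty$, and $\norm{a^k}\le\norm{e^k}$ is bounded.

Finally, \eqref{EqSaddle} and $a^k\perp z^{k-1}$ give $f^k+\ip{\omega^k}{x^k}\ge\zld+\rho\ip{a^k}{r^k}$. Inserting this in Lemma~\ref{LemKey}, we obtain
\[
0\le\zld-\phi^k\le\bigl(\rho\norm{a^k}+M\bigr)\norm{r^k}+M\norm{r^{k-1}},
\]
and the right-hand side is square-summable.
\end{proof}

The proof of the main result is now complete. The argument in~\cite{FWPH} also establishes, along the way, that the iterates approach optimal solutions. We did not need this, but it is easily recovered.

\begin{proposition}\label{PropIterates}
In the setting of Proposition~\ref{PropMain}, $\omega^k$ converges to an optimal solution of~\eqref{EqDual}, $x^k$ and $z^k$ converge to a common limit, and every limit point of $(x^k,y^k)$ is optimal for~\eqref{EqConv}, with value $\zld$.
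\end{proposition}

\begin{proof}
Let $(\bar x,\bar y,\bar\omega)$ be any limit point of the bounded sequence $(x^k,y^k,\omega^k)$. Then $(\bar x,\bar y)\in D$ and $\bar\omega\in\N^\perp$, and $r^k\to0$ gives $\bar x\in\N$. In the limit, Lemma~\ref{LemKey} yields $f(\bar x,\bar y)\le\zld$. By~\eqref{EqWeak}, equality holds and $(\bar x,\bar y)$ is optimal for~\eqref{EqConv}.

Passing to the limit in~\eqref{EqOpt} shows that~\eqref{EqSaddle} holds with $(\bar x,\bar y,\bar\omega)$ in the role of $(x^*,y^*,\omega^*)$. For this choice a subsequence of $e^k$ tends to zero, so by~\eqref{EqFejer} the whole sequence does. Hence $\omega^k,\widetilde\omega^k\to\bar\omega$ and $z^k,x^k\to\bar x$. Letting $k\to\infty$ in $\phi^k\le f(x,y)+\ip{\widetilde\omega^k}{x}$, for each $(x,y)\in C$, gives $\zld\le\phi(\bar\omega)$.
\end{proof}

\section{Conclusions and future work}\label{SecConc}

The convergence of FW-PH follows from three properties of its iterates and linear programming duality. Because~\eqref{EqCommon} is not needed, the cheapest version of the algorithm, with one MILP and one quadratic program per scenario and iteration, converges without a feasible starting solution and without relatively complete recourse. Boland et al.\ suggested in~\cite[Section~5]{FWPH} that their theory could be strengthened by studying PH on infeasible problems. Lemma~\ref{LemFeas} shows that the restricted problems of FW-PH are infeasible for only finitely many iterations.

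The proof uses nothing about $\N$ except that it is a subspace, so it also covers the nonanticipativity constraints of a finite multistage scenario tree. The boundedness of the sets $K_s$ serves only to make Line~\ref{LineMILP} meaningful. The proof is unchanged for unbounded polyhedra $\conv(K_s)$, provided that each linear objective met on that line attains its minimum over $\conv(K_s)$ at a vertex, since $D$ is then still a polytope.

Some such proviso is necessary, both here and in~\cite{FWPH}. Take two equally likely scenarios $s\in\{0,1\}$ with $K_s=\{(x,y)\in\reals^2_+:x-y=s\}$, $c=1$ and $q_s=0$. Problem~\eqref{EqConv} has optimal value $1$, but the only vertex of $K_s$ is $(s,0)$. Starting from $V_s^0=\{(s,0)\}$, we get $x^k=(0,1)$ for all $k\ge1$ and $\phi^k\to\infty$, whatever the value of $t_{max}$.

Like the original proof, ours gives no estimate of when the inner approximations stop growing, so the square-summability in Proposition~\ref{PropMain} is only an asymptotic statement. It would be useful to have an explicit iteration bound, and an equally short analysis of variants that discard vertices.

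\end{document}
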